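# Feedback Realization of Similarity for Ultimately Bounded Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $(T_e,\gamma,\delta)$-similarity, the driving input that makes one system imitate another may depend on the entire future of the inputs and disturbances. We determine when it can be produced by feedback. We consider smooth, input-affine, ultimately bounded systems on the infinite horizon, with a minimality assumption on the driven system. Similarity then forces a Linear Matrix Inequality (LMI) to have a symmetric solution on a compact invariant set. A feedback realization exists if and only if this LMI also has a positive definite solution. If it does, sampled output feedback suffices. If it does not, no law with finite preview works, whatever the constants. The first case is generic, and the second occurs for a planar polynomial system. We also find the worst-case factor that causality costs when the driven system is controllable, has an equilibrium, and has no other inputs. Over all ultimately bounded reference systems with outputs in a given cube, one model-free output feedback does as well as laws that know the model and its state. For a stable minimal linear driven system, the factor is the inverse square of the Glover–McFarlane stability margin.

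## I. Introduction

Simulation relations allow one system to stand in for another in verification and design. Their approximate versions support hierarchical control, where an interface makes a concrete system follow an abstract one [3], [4]. Pirastehzad, van der Schaft, and Besselink [2] introduced an $\mathcal L_2$ version, called $(\gamma,\delta)$-similarity. It asks that for all inputs and disturbances there exist a driving input that keeps the two outputs close. Nothing in this definition makes the driving input causal. The notion is usable because, for stable linear systems, the driving input can always be taken to be a state feedback [2].

Bajaj, Madabushi, Tucker, and Gupta [1] extended the notion to nonlinear systems and gave a sufficient LMI condition based on control contraction metrics [5]. They assume that the driving input is a state feedback, point out that this assumption may fail, and leave open the case in which only the output of the reference system is measured. Their LMI also requires the reference system to be non-expanding, which rules out unstable equilibria and chaos.

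In this work, we answer the feedback question for smooth, input-affine, ultimately bounded systems. Neither system has to be incrementally stable.

1. Suppose that the driven system is minimal (Assumption 2.2). A similarity can be realized by feedback if and only if an LMI has a positive definite solution on a certain compact invariant set. Sampled output feedback, sampled state feedback, and full information with finite preview are all equivalent (Theorem 2.3).
2. Similarity itself forces the same LMI with no sign constraint. Together with a matching condition, the unconstrained LMI is also sufficient under a reachability hypothesis (Theorem 2.4). Under that hypothesis, the sign of the metric is all that separates anticipation from feedback.
3. For a generic driven system, every similarity has an output-feedback realization (Corollary 4.1). A planar example shows that exceptions exist (Section V-B).
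4. The realizations above may enlarge the constants. For a controllable driven system with an equilibrium and no other inputs, and for reference outputs in a cube, the worst-case factor equals the competitive ratio of online tracking (Theorem 4.2). We compute it for stable minimal linear models, where it always exceeds one (Theorem 5.1).

The closest converse results for contraction metrics are those of Yi, Wang, and Manchester [6] and of Andrieu, Jayawardhana, and Praly [7]. They start from a smooth closed loop with an incremental Lyapunov function or an exponentially attracting invariant manifold. We start from an energy inequality with an offset, achieved by a law that may be discontinuous and anticipative.

Several of our ideas have precedents. The matching condition is an internal model principle in the spirit of [8]. Indefinite quadratic forms [9] and the link between shadowing and hyperbolicity [10] come from dynamical systems, and anticausal treatment of unstable modes comes from stable inversion [11]. Theorem 4.2 is inspired by the relation between history-determinism and simulation for automata [12]. Competitive ratios for linear plants are studied in [13], [14], and the upper bound in Theorem 5.1 is a direct consequence of [15].

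Section II states the characterization, and Section III proves its necessary and sufficient parts. Section IV treats genericity and the cost of causality. Section V gives applications, and Section VI concludes.

*Notation.* We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_I$ for the $\mathcal L_2$ norm on an interval $I$. The subscript is omitted for the whole domain. We put $s_+=\max\{s,0\}$. The constant $C$ may change from line to line.

## II. Feedback Similarity for Nonlinear Systems

### A. System Model and Definition

Consider systems with smooth coefficients on $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$:

$$
\begin{aligned}
\Sigma_1:&\quad \dot x_1=f_1(x_1)+B_1(x_1)w_1, && y_1=g_1(x_1),\\
\Sigma_2:&\quad \dot x_2=f_2(x_2)+B_2(x_2)w_2+E(x_2)v, && y_2=g_2(x_2).
\end{aligned}
$$

Here $w_i=\mathrm{col}(u_i,d_i)$ collects the input and the disturbance, $y_i\in\mathbb R^{n_y}$, and $v$ is the driving input ($u_d$ in [1]). Put $w=\mathrm{col}(w_1,w_2)$, $x_0=\mathrm{col}(x_1(0),x_2(0))$, and $A=\partial f_2/\partial x_2$. A trajectory with zero inputs is called *free*, and $\varphi_i^t$ denotes the free flow. For positive $\gamma,\delta,\mu,\eta$, let

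$$
\begin{aligned}
J_T&=\|y_1-y_2\|_{[0,T]}^2+\eta\|v\|_{[0,T]}^2,\\
\|w\|_{Q,T}^2&=\gamma\|u_1-u_2\|^2_{[0,T]}+\delta\|\mathrm{col}(u_1,u_2)\|^2_{[0,T]}+\mu\|\mathrm{col}(d_1,d_2)\|^2_{[0,T]}.
\end{aligned}
$$

**Definition 1 (Similarity [1]).** System $\Sigma_2$ is *similar to $\Sigma_1$ with weights $(Q,\eta)$* if there is a continuous $b\ge0$ such that, for every $x_0$ and every locally square-integrable $w$, some $v$ satisfies

$$J_T\le\|w\|_{Q,T}^2+b(x_0)\qquad\text{for all }T>0.\tag{1}$$

It is *similar* to $\Sigma_1$ if this holds for some weights.

This is $(T_e,\gamma,\delta)$-similarity with $T_e=\infty$, as our systems will have no finite escape time. We omit the normalization $b(x,x)=0$ of [1], which has no meaning when the state spaces differ.

**Definition 2 (Realizations).** The similarity holds

- *with preview $L$* if, for each $x_0$, $v$ can be chosen so that $v|_{[0,t]}$ depends only on $w|_{[0,t+L]}$, and *causally* if $L=0$;
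- *by state feedback* if, for some $H$, $v=0$ on $[0,H]$ and $v$ on each later interval $[jH,(j+1)H]$ is a fixed function of $(x_1(jH),x_2(jH))$;
- *by output feedback* if it is instead a fixed function of $(y_1,y_2)$ on the preceding interval.

These feedback laws are sampled and need not be continuous. Our negative results also cover the memoryless laws of [1], because those are causal.

**Assumption 2.1 (Ultimate boundedness).** For $i=1,2$ there are a constant $c_i>0$, a smooth $U_i\ge0$, and a continuous $V_i\ge|g_i|^2$, with $U_i$ and $V_i$ radially unbounded, such that

$$\dot U_i\le c_i-V_i+c_i|\omega_i|^2,\qquad \omega_1=w_1,\quad\omega_2=\mathrm{col}(w_2,v).$$

Examples include stable linear systems, their bounded smooth perturbations, and the Lorenz system with additive inputs and linear outputs. Fix $\ell_i\ge1$ with $\inf\{V_i:U_i>\ell_i-1\}>2c_i+2$. The compact set $K_i=\{U_i\le\ell_i\}$ is forward invariant under $\varphi_i^t$.

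**Assumption 2.2 (Minimality of $\Sigma_2$).**

(i) On $K_2$, the map $x\mapsto g_2(\varphi_2^{\,\cdot}x)\in\mathcal L_2[0,1]$ and its differential are injective.

(ii) Along every free trajectory in $K_2$, the pair $(A,[B_2\ E])$ is controllable on $[0,1]$.

The window length is a choice of time unit. Part (ii) concerns all inputs together, not the driving input alone.

### B. LMI Characterization

Call a nonnegative quantity that depends on $x_0$ and $w\in\mathcal L_2[0,\infty)$ *admissible* if it is at most $C\|w\|^2+b(x_0)$ for a constant $C$ and a continuous $b$.

A state of $\Sigma_1$ is *transient* if the time that $x_1$ spends in some neighborhood of it is admissible. Let $\Omega$ be the set of all other states. Informally, these are the states that $\Sigma_1$ can keep revisiting at negligible cost. For a stable linear system, $\Omega=\{0\}$.

Let $\Lambda$ be the union of the free trajectories $a:\mathbb R\to K_2$ of $\Sigma_2$ that have the same output as some free trajectory $x^*:\mathbb R\to\Omega$ of $\Sigma_1$. The set $\Lambda$ is invariant, and it is compact by Lemma 3.2. Finally, put

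$$\rho(x)=\min\Big\{1,\ \min_{a\in K_2}\|g_1(\varphi_1^{\,\cdot}x)-g_2(\varphi_2^{\,\cdot}a)\|_{[0,3]}\Big\}.$$

We use one matching condition and two reachability conditions. In the latter two, $w_2=0$.

- **(M)** $\int_0^\infty\rho(x_1(t))^2\,dt$ is admissible.
- **(R)** For all $x_2(0)\in K_2$, $a\in\Lambda$, and $\epsilon>0$, some $v$ gives $|x_2(t)-\varphi_2^ta|<\epsilon$ at some time $t$.
- **(R+)** For all $x_2(0)\in K_2$ and $a\in\Lambda$, some $v$ gives $x_2(t)=\varphi_2^ta$ at some time $t$, and the map $v\mapsto x_2(t)$ has surjective differential at this $v$.

Condition (M) is an ordinary $\mathcal L_2$-gain bound for $\Sigma_1$ with output $\rho$. It involves no driving input. The LMI asks for a smooth symmetric matrix function $W$, defined near $\Lambda$, such that

$$\dot W-AW-WA^\top+EE^\top\succ0\quad\text{on }\Lambda,\tag{2}$$

where $\dot W$ is the derivative along $f_2$.

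**Theorem 2.3.** Under Assumptions 2.1 and 2.2, the following are equivalent.

(a) $\Sigma_2$ is similar to $\Sigma_1$ with some finite preview.

(b) $\Sigma_2$ is similar to $\Sigma_1$ by state feedback.

(c) $\Sigma_2$ is similar to $\Sigma_1$ by output feedback.

(d) $\Sigma_2$ is similar to $\Sigma_1$, and (2) has a solution $W\succ0$.

(e) Conditions (M) and (R) hold, and (2) has a solution $W\succ0$.

*Proof.* Propositions 3.7, 3.6, and 3.8 give (a)⇒(d), (d)⇒(e), and (e)⇒(b),(c), respectively. Each of (b) and (c) implies (a). ∎

**Theorem 2.4.** Let Assumptions 2.1 and 2.2 hold. If $\Sigma_2$ is similar to $\Sigma_1$, then (M) and (R) hold and (2) has a symmetric solution. Conversely, (M), (R+), and a symmetric solution of (2) imply similarity.

*Proof.* Combine Propositions 3.6 and 3.9. ∎

The LMI (2) has size $n_2$, does not depend on the inputs, and is imposed only on $\Lambda$. For the sufficient directions, it is enough to solve it on any set containing $\Lambda$.

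**Remark 2.5.** The LMI of [1] is posed on the whole product space. Contrary to the converse stated in [1, Sec. IV], it is not necessary even when a feedback exists. Take $\dot x_1=x_1-x_1^3+d_1$, $\dot x_2=x_2-x_2^3+d_2+v$, and $y_i=x_i$. With $e=x_1-x_2$ and $v=2e$, we get $\frac{d}{dt}e^2\le-e^2+(d_1-d_2)^2$, so similarity holds. The necessary condition of [1, Sec. III] for that LMI fails at the origin. No result of [1] is used below.

## III. Necessary and Sufficient Conditions

Assumptions 2.1 and 2.2 hold throughout this section.

### A. Preliminary Estimates

We use two facts repeatedly. First, on a fixed horizon, trajectories with bounded initial states and bounded input energy stay in a compact set. By Gronwall's inequality, they depend in a Lipschitz manner on the initial state and on the input in $\mathcal L_2$, and so do their first variations. Second, Assumption 2.2(i) and compactness give

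$$|x-x'|\le C\|g_2(\varphi_2^{\,\cdot}x)-g_2(\varphi_2^{\,\cdot}x')\|_{[0,1]},\qquad x,x'\in K_2.\tag{3}$$

**Lemma 3.1.** Let $\Theta_i=1+U_i(x_i(0))+\|\omega_i\|^2_{[0,T]}$. Among any times in $[0,T]$ that are at least one unit apart, at most $C\Theta_i$ have $x_i\notin K_i$. The total time in $[0,T]$ spent outside $K_i$ is at most $C\Theta_i$. For measurable $S\subset[0,T]$, we have $\int_S|y_i|^2\le C(|S|+\Theta_i)$.

*Proof.* The function $m=(U_i-\ell_i+1)_+$ satisfies $\dot m\le c_i|\omega_i|^2-(1+V_i/2)\mathbf 1_{m>0}$. Integration gives the last two claims. For $s<t$, it also gives

$$m(t)\le\big(m(s)-(t-s)\big)_++c_i\|\omega_i\|^2_{[s,t]},\tag{4}$$

where we start from the last zero of $m$ in $[s,t]$ if there is one. Summing (4) over consecutive times $t_j$ bounds $\sum_j\min\{1,m(t_j)\}$ by $C\Theta_i$. Outside $K_i$ we have $m>1$. ∎

**Lemma 3.2.** The set $\Omega$ is a nonempty compact subset of $K_1$, invariant in both time directions. If $F$ is closed and disjoint from $\Omega$, the number of integers $k$ with $x_1(k)\in F$ is admissible.

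*Proof.* The transient states form an open set, which contains the complement of $K_1$ by Lemma 3.1. Limit points of free trajectories are not transient.

Let $x'=\varphi_1^tx$ with $t>0$. For each neighborhood $O'$ of $x'$ there are a neighborhood $O$ of $x$ and an $\epsilon>0$ such that $x_1(s)\in O$ and $\|w_1\|_{[s,s+t]}\le\epsilon$ imply $x_1(s+t)\in O'$. The set of $s$ with $\|w_1\|_{[s,s+t]}>\epsilon$ has measure at most $t\|w_1\|^2/\epsilon^2$. Thus $x$ is transient if $x'$ is. The same argument in reverse time gives the converse, so $\Omega$ is invariant.

The compact set $F\cap K_1$ has a neighborhood with admissible occupation time. If $x_1(k)\in F\cap K_1$ and $\|w_1\|_{[k,k+1]}\le1$, then $x_1$ stays in that neighborhood for a fixed positive time. Together with Lemma 3.1, this proves the last claim. ∎

We next fit free trajectories of $\Sigma_2$ to the measured output. For each integer $k\ge2$, let $\alpha_k\in K_2$ minimize

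$$\|y_1(k-2+\cdot)-g_2(\varphi_2^{\,\cdot}\alpha)\|_{[0,2]}.$$

Let $\sigma_k$ be the smaller of $1$ and this minimum, and put $a_k=\varphi_2^2\alpha_k$. Both depend only on $y_1|_{[k-2,k]}$. Applying (3) on the overlap of two windows gives $|\alpha_{k+1}-\varphi_2^1\alpha_k|\le C(\sigma_k+\sigma_{k+1})$. Hence, for each fixed integer $H\ge1$,

$$|a_{k+H}-\varphi_2^Ha_k|+\min\big\{1,\|y_1(k+\cdot)-g_2(\varphi_2^{\,\cdot}a_k)\|_{[0,H]}\big\}\le C_H\sum_{i=k}^{k+H}\sigma_i.\tag{5}$$

The minimum with $1$ can be dropped when all these $\sigma_i$ are less than $1$.

**Lemma 3.3.** Under (M), $\sum_k\sigma_k^2$ is admissible. So is the number of $k$ with $a_k\notin\mathcal N$, for every neighborhood $\mathcal N$ of $\Lambda$.

*Proof.* If $k\ge3$, $x_1(k-3)\in K_1$, and $\|w_1\|_{[k-3,k]}\le1$, then

$$\sigma_k\le\rho(x_1(s))+C\|w_1\|_{[k-3,k]}\qquad\text{for }s\in[k-3,k-2].$$

Square, integrate in $s$, and sum. The number of remaining $k$ is admissible, which proves the first claim.

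We assert that, for some $N$, we have $a_k\in\mathcal N$ whenever $k\ge N+2$ and the numbers

$$\mathrm{dist}(x_1(k),\Omega),\qquad\|w_1\|_{[k-N,k+N]},\qquad\max_{|i-k|\le N}\sigma_i$$

are all below $1/N$. Otherwise, shift the offending times to zero and let $N\to\infty$. Along a subsequence, $x_1$ converges locally uniformly to a free trajectory in $\Omega$. The points $\alpha_{k+i}$ converge to samples of a free trajectory $\mathbb R\to K_2$ with the same output. Then $a_k$ converges to a point of $\Lambda$, a contradiction.

For this $N$, the number of $k$ that violate one of the conditions is admissible, by Lemma 3.2 and the first claim. ∎

### B. Necessary Conditions

Along a free trajectory $a(t)$ in $\Lambda$, consider the adjoint equation $\dot p=-A(a)^\top p$. Call a nonzero solution *unactuated* on an interval if $E(a)^\top p=0$ there.

**Lemma 3.4.**

(i) Suppose that, for some integer $N\ge1$, every $p$ unactuated on $[0,N]$ has $|p(N)|>|p(0)|$. Then (2) has a solution $W\succ0$.

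(ii) Suppose that, for some integer $N\ge1$, every $p$ unactuated on $[-N,N]$ has $\sum_{k=-N}^N|p(k)|^2>(2N+1)|p(0)|^2$. Then (2) has a symmetric solution.

*Proof.* Let $I$ be the interval in question. Let $S=\{N\}$ in case (i) and $S=\{-N,\dots,N\}$ in case (ii). Put

$$D=\sum_{k\in S}\big(|p(k)|^2-|p(0)|^2\big),\qquad G=\|E^\top p\|_I^2 .$$

On the compact set where $a(0)\in\Lambda$ and $|p(0)|=1$, we have $D>0$ whenever $G=0$. Hence $D+\nu G>0$ there for some $\nu>0$. Using oriented integrals, define $W_0$ near $\Lambda$ by

$$p(0)^\top W_0(a(0))p(0)=\sum_{k\in S}\int_0^k|p|^2dt+\nu\int_I\int_0^s|E^\top p|^2\,dt\,ds .$$

Differentiating along the flow of $(a,p)$ gives

$$p(0)^\top(\dot W_0-AW_0-W_0A^\top)p(0)=D+\nu G-\nu|I|\,|E^\top p(0)|^2 .$$

Thus $W=W_0/(\nu|I|)$ solves (2). In case (i) it is positive definite. ∎

The next lemma shows that the driving input affects an unactuated direction only to second order. For any trajectory $x_2$, put

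$$\xi=x_2-a,\qquad q_k=\min\Big\{1,\ \sup_{[k,k+1]}|\xi|+\|v\|_{[k,k+1]}\Big\}.$$

**Lemma 3.5.** With all norms taken on $[k,k+1]$,

$$q_k^2\le C\big(\|y_2-g_2(a)\|^2+\|v\|^2+\|w_2\|^2\big)+\mathbf 1_{x_2(k)\notin K_2}.\tag{6}$$

Suppose also that $q_k<1$, that $p$ is unactuated on $[k,k+1]$, and that on this interval

$$w_2=\theta_k\,\epsilon\,B_2(a)^\top p/|p(k)|,\qquad|\theta_k|\le1.\tag{7}$$

Then

$$(p^\top\xi)(k+1)-(p^\top\xi)(k)=|p(k)|\,(\theta_k\epsilon\beta_k+R_k),\qquad|R_k|\le Cq_k(q_k+\epsilon).\tag{8}$$

Here $\beta_k=\|B_2(a)^\top p\|^2/|p(k)|^2\in[\beta,C]$. The constants $\beta>0$ and $C$ depend only on $\Sigma_2$.

*Proof.* If $x_2(k)\in K_2$ and both input norms are at most $1$, then (6) follows from (3) and Gronwall's inequality. Otherwise it is trivial. Since $E(a)^\top p=0$,

$$\tfrac{d}{dt}\,p^\top\xi=p^\top B_2(a)w_2+|p|\,O\big(|\xi|(|\xi|+|v|+|w_2|)\big).$$

Integration gives (8). Assumption 2.2(ii) and compactness give $\beta>0$. ∎

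**Proposition 3.6.** Similarity implies (M), (R), and the existence of a symmetric solution of (2).

*Proof.* For (M), take $w_2=0$ and $v$ as in (1). Suppose that $x_i(k)\in K_i$ for $i=1,2$, and that $w_1$ and $v$ have norm at most $1$ on $I=[k,k+4]$. For $t\in[k,k+1]$, comparison with the point $\varphi_2^{t-k}x_2(k)\in K_2$ gives

$$\rho(x_1(t))\le\|y_1-y_2\|_I+C\|w_1\|_I+C\|v\|_I .$$

By Lemma 3.1, the number of other $k$ is admissible. Squaring and summing proves (M).

For (R), take $w=0$ and start $\Sigma_1$ on a trajectory with the same output as $a$. Then (1), (6), and Lemma 3.1 give $\sum q_k^2<\infty$, so $\xi\to0$.

For the LMI, suppose that the hypothesis of Lemma 3.4(ii) fails for every $N$. Take a large $N$ and a solution $p$ that is unactuated on $[-N,N]$, with $|p(0)|=1$ and $\sum_{k=-N}^N|p(k)|^2\le2N+1$. Let $a$ be its base trajectory, and let $x^*$ be a matching trajectory in $\Omega$. For small $\epsilon>0$, call $s\ge0$ a *passage* of a trajectory of $\Sigma_1$ if

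$$\|y_1(s+N+\cdot)-g_2(a(\cdot))\|_{[-N,N]}\le\epsilon .$$

Take any trajectory of $\Sigma_1$ and any $M$ passages with disjoint windows $[s,s+2N]$. Measure time in each window from its center. Apply (7) with $\theta_0=1$ and all other $\theta_k=0$, and let $w_2=0$ outside the windows. Keep $x_2(0)$ fixed. By (1), (6), and Lemma 3.1, some driving input gives

$$\sum_{\text{windows}}\ \sum_{k=-N}^{N-1}q_k^2\le C_1M\epsilon^2+\Theta .\tag{9}$$

Here $C_1$ is independent of $N$ and $\epsilon$, and $\Theta$ is an admissible function of $(x_1(0),w_1)$.

Suppose that one window has $\sum q_k^2\le2C_1\epsilon^2$. By (8), $p^\top\xi$ increases by at least $\beta\epsilon-O(\epsilon^2)$ from time $0$ to time $1$. Its other increments have total size $O_N(\epsilon^2)$. For small $\epsilon$, it follows that $|(p^\top\xi)(k)|\ge\beta\epsilon/3$ either for all $k=1,\dots,N$ or for all $k=-N,\dots,-1$. The Cauchy–Schwarz inequality gives

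$$N\beta\epsilon/3\le\sqrt{2N+1}\,\sqrt{2C_1}\,\epsilon,$$

which is false for large $N$. Fix such an $N$, and then $\epsilon$.

Every window therefore contributes more than $2C_1\epsilon^2$ to (9), so $M\le\Theta/(C_1\epsilon^2)$. By taking a maximal family of disjoint windows, we see that the set of all passages has measure at most $4N\Theta/(C_1\epsilon^2)$. But $s$ is a passage whenever $x_1(s)$ is close to $x^*(-N)$ and $\|w_1\|_{[s,s+2N]}$ is small. Thus $x^*(-N)$ is transient, a contradiction. ∎

**Proposition 3.7.** Similarity with finite preview implies that (2) has a solution $W\succ0$.

*Proof.* We may take the preview $L$ to be a positive integer. Suppose that the hypothesis of Lemma 3.4(i) fails for every $N$. For large $N$, take $p$ unactuated on $[0,N]$ with $|p(N)|\le|p(0)|$. All constants below are independent of $N$.

Put $\epsilon=N^{-1/2}$. Start both systems on the matching trajectories that underlie $p$, and take $w_1=0$. Apply (7) with signs $\theta_k=\pm1$ for $0\le k<N$, and $w_2=0$ afterwards. For $L\le k\le N$, define

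$$s_k=\frac1{\epsilon|p(k)|}\Big((p^\top\xi)(k-L)+\epsilon\sum_{i=k-L}^{k-1}\theta_i\beta_i|p(i)|\Big).$$

Because the preview is $L$, the number $s_k$ depends only on $\theta_0,\dots,\theta_{k-1}$. We can therefore choose the signs recursively so that $\theta_ks_k\ge0$ for $L\le k<N$.

We have $\|w\|^2\le C$, and $x_0$ lies in a fixed compact set. Thus (1), (6), and Lemma 3.1 give

$$\sum_{k<N}q_k^2\le C.\tag{10}$$

Call $k\in\{L,\dots,N-1\}$ *quiet* if $q_{k-L}\le\epsilon^{2/3}$. Put $\lambda_k=|p(k)|/|p(k+1)|\in[1/C,C]$. For quiet $k$, (8) gives

$$s_{k+1}=\lambda_k\big(s_k+\theta_k\beta_k+O(\epsilon^{1/3})\big),\qquad|s_k|+|s_{k+1}|\le C(1+q_{k-L}/\epsilon)\le N .$$

In particular, $|s_{k+1}|\ge\lambda_k(|s_k|+\beta/2)$. Let $\tau_k$ be $|s_k|$ clipped to the interval $[\beta/4,N]$, and put $h_k=\log\frac{\tau_{k+1}}{\lambda_k\tau_k}$. For quiet $k$,

$$h_k\ge\log\big(1+\beta/(4\tau_k)\big)>0 .$$

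By (10), at least $N/2$ indices have $q_{k-L}\le C\epsilon$. They are quiet and have $\tau_k\le C$, so each contributes at least a fixed $c'>0$. Again by (10), at most $CN^{2/3}$ indices are not quiet, and each has $h_k\ge-C\log N$. Hence

$$\frac{c'N}2-CN^{2/3}\log N\le\sum_{k=L}^{N-1}h_k=\log\frac{\tau_N}{\tau_L}+\log\frac{|p(N)|}{|p(L)|}\le\log N+C.$$

This is impossible for large $N$. ∎

### C. Sufficient Conditions

**Proposition 3.8.** Suppose that (M) and (R) hold and that (2) has a solution $W\succ0$. Then $\Sigma_2$ is similar to $\Sigma_1$ by output feedback, and also by state feedback.

*Proof.* **Step 1: steering inputs.** We construct an integer $H$, a neighborhood $\mathcal N$ of $\Lambda$, and inputs $\mathsf v(z,a)$ on $[0,H]$, for $z\in K_2$ and $a\in\mathcal N\cap K_2$, with three properties:

- $\|\mathsf v(z,a)\|\le C|z-a|$;
- with $x_2(0)=z$ and $w_2=0$, we have $|x_2(H)-\varphi_2^Ha|\le|z-a|/2$;
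- $\mathsf v=0$ on $[H-L_0,H]$, where $L_0\ge3+c_2\sup\|\mathsf v\|^2$.

Let $\xi=x_2-\varphi_2^ta$, and apply $v=-\frac12E^\top W^{-1}\xi$ with the matrices evaluated at $\varphi_2^ta$. Then

$$\tfrac d{dt}\,\xi^\top W^{-1}\xi=-\xi^\top W^{-1}(\dot W-AW-WA^\top+EE^\top)W^{-1}\xi+O(|\xi|^3).$$

So there are $\epsilon_0,\lambda>0$ and a neighborhood $\mathcal N_0$ of $\Lambda$ with the following property. If $|\xi(0)|\le\epsilon_0$, then $|\xi(t)|+|v(t)|\le Ce^{-\lambda t}|\xi(0)|$ for as long as $\varphi_2^ta$ remains in $\mathcal N_0$.

By (R) and compactness, finitely many open-loop inputs suffice to bring every pair $(z,a)$ in a neighborhood of $K_2\times\Lambda$ to a distance below $\epsilon_0$. Use one of them if $|z-a|>\epsilon_0$. Then use the input generated by the feedback above until time $H-L_0$, and zero afterwards.

The energy is bounded independently of $H$, which fixes $L_0$. Choose $H$ large enough for the factor $1/2$. Finally, choose $\mathcal N$ so small that $K_2\times\mathcal N$ is covered and free trajectories from $\mathcal N$ stay in $\mathcal N_0$ until time $H$.

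**Step 2: output feedback.** Let $t_j=jH$ for $j\ge1$, and put $\hat a_j=a_{t_j}$. Let $z_j\in K_2$ be obtained by the same fit from $y_2|_{[t_j-2,t_j]}$. On $[t_j,t_{j+1}]$, apply $\mathsf v(z_j,\hat a_j)$ if $\hat a_j\in\mathcal N$, and zero otherwise.

Let $m_j=m(t_j-2)$ for $\Sigma_2$. Applying (4) before and after time $t_{j+1}-L_0$ gives

$$m_{j+1}\le(m_j-1)_++c_2\|w_2\|^2_{[t_j-2,\,t_{j+1}-2]}.$$

Thus the number of $j$ with $x_2(t_j-2)\notin K_2$ is admissible. Put

$$\Delta_j=\|w\|_{[t_j-2,\,t_{j+1}]}+\sum_{k=t_j}^{t_{j+1}}\sigma_k .$$

Call $j$ *good* if $\Delta_j<1$, $x_2(t_j-2)\in K_2$, and $\hat a_j\in\mathcal N$. By Lemma 3.3, both $\sum\Delta_j^2$ and the number of bad $j$ are admissible.

The driving input vanishes on each fitting window. For good $j$, (3) therefore gives $|z_j-x_2(t_j)|\le C\Delta_j$. The errors $e_j=|z_j-\hat a_j|$ are bounded by the diameter of $K_2$, so Step 1 and (5) give

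$$e_{j+1}\le\tfrac12e_j+C(\Delta_j+\Delta_{j+1})+C\,\mathbf 1_{j\text{ or }j+1\text{ is bad}} .$$

Hence $\sum e_j^2$ and $\|v\|^2$ are admissible.

On a good interval, (5) gives $\|y_1-y_2\|_{[t_j,t_{j+1}]}\le C(e_j+\Delta_j)$. Lemma 3.1 bounds the error on the union of the remaining intervals. Thus $J_\infty\le C\|w\|^2+b(x_0)$. The law is causal, so we may replace $w$ by zero after time $T$. This gives (1) with $\delta=\mu=C$.

**Step 3: state feedback.** Let $z_j$ instead be a point of $K_2$ nearest to $x_2(t_j)$. Let $\hat a_j\in K_2$ minimize $\|g_1(\varphi_1^{\,\cdot}x_1(t_j))-g_2(\varphi_2^{\,\cdot}a)\|_{[0,1]}$. If $x_1(t_j)\in K_1$ and $\Delta_j<1$, then (3) and (5) give $|\hat a_j-a_{t_j}|\le C\Delta_j$. By Lemma 3.3, applied to a smaller neighborhood, the number of $j$ with $\hat a_j\notin\mathcal N$ is still admissible. Add $x_1(t_j)\in K_1$ to the definition of a good index. All estimates of Step 2 then hold unchanged. ∎

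**Proposition 3.9.** Conditions (M) and (R+), together with a symmetric solution of (2), imply similarity.

*Proof.* **Step 1: shadowing.** We claim that there are a neighborhood $\mathcal N$ of $\Lambda$ and constants $\epsilon_1,C>0$ with the following property. Let $s<t$ be integers, with $t=\infty$ allowed. Suppose that $a_s,\dots,a_t\in\mathcal N$ and

$$D^2:=\sum_{s\le k<t}|a_{k+1}-\varphi_2^1a_k|^2+\|w_2\|^2_{[s,t]}\le\epsilon_1^2 .$$

Then $\Sigma_2$, with this $w_2$, has a trajectory $\bar x$ on $[s,t]$ whose driving input $\bar v$ satisfies

$$\sum_k|\bar x(k)-a_k|^2+\|\bar v\|^2\le CD^2.\tag{11}$$

Let $\Phi_k$ and $\Gamma_k$ be the derivatives of the time-one map with respect to the state and the driving input, at $a_k$ and zero inputs. Write $W_k[\pi]=\pi^\top W(a_k)\pi$. For small $\mathcal N$, inequality (2) holds uniformly along the unit free trajectory from $a_k$. Integrate it along the adjoint solution that ends at $\pi$, and replace $\varphi_2^1a_k$ by $a_{k+1}$. For small $\epsilon_1$ and some $c'>0$, we get

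$$W_{k+1}[\pi]-W_k[\Phi_k^\top\pi]+\|\Gamma_k^*\pi\|^2\ge c'|\pi|^2.\tag{12}$$

On square-summable sequences, define $\mathcal T(\xi,v)_k=\xi_{k+1}-\Phi_k\xi_k-\Gamma_kv_k$ for $s\le k<t$. The adjoint $\mathcal T^*\pi$ has components $\zeta_k=\pi_{k-1}-\Phi_k^\top\pi_k$ and $-\Gamma_k^*\pi_k$, where $\pi$ is extended by zero. Sum (12) and pair the two terms that contain each $W_k$. This gives

$$c'\|\pi\|^2\le C\|\zeta\|\,\|\pi\|+\sum_k\|\Gamma_k^*\pi_k\|^2 .$$

Hence $\|\pi\|\le C\|\mathcal T^*\pi\|$, and $\mathcal T$ has a right inverse with norm bounded independently of $t-s$.

With $\bar x(k)=a_k+\xi_k$, the dynamics read $\mathcal T(\xi,v)=\mathcal R(\xi,v)$, where $\|\mathcal R(0)\|\le CD$. The remainder $\mathcal R$ acts separately on each index $k$. Its Lipschitz constant on the ball of radius $r$ is therefore $O(r+\epsilon_1)$. The contraction principle gives (11).

**Step 2: joining a shadow.** The times in (R+) can be made integers by appending free motion. The implicit function theorem and a finite cover of $K_2\times\Lambda$ then give a number $T_0$ with the following property, provided that $\mathcal N$ and $D$ are small enough. If $s\le k\le t-T_0$ and $x_2(k)\in K_2$, then $x_2$ can be steered exactly onto $\bar x$ within time $T_0$, under the given $w_2$ and with bounded energy. Here we use that $\bar x(k+\tau)$ is within $CD$ of $\varphi_2^\tau a_k$ for integers $0\le\tau\le T_0$.

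**Step 3: the driving input.** Give the step $[k,k+1]$ the weight

$$\sigma_k^2+\sigma_{k+1}^2+\|w_2\|^2_{[k,k+1]}+\mathbf 1_{a_k\notin\mathcal N}+\mathbf 1_{a_{k+1}\notin\mathcal N}.$$

Fix a small $\epsilon>0$. Cut $[2,\infty)$ into segments, each ending with the first step that raises its total weight above $\epsilon^2$. The weights depend causally on $w$. By Lemma 3.3, at most $C\|w\|^2_{[0,T]}+b(x_0)$ segments meet $[0,T]$.

By (5), Step 1 applies to each segment once its last step, if any, is removed. Use $v=0$ until the first integer time in the segment at which $x_2\in K_2$. If enough time remains, join the shadow trajectory and follow it. Use $v=0$ at all other times.

Each segment uses bounded driving energy. By (5) and (11), the output error on each shadow has bounded energy as well. Apart from $[0,2]$, the time not spent on shadows is at most $T_0+1$ per segment, plus the number of integers $k$ with $x_2(k)\notin K_2$. Lemma 3.1 now gives (1) for all $T$. ∎

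## IV. Properties of Feedback Similarity

We first show that, for a generic driven system, the existence of a feedback follows from similarity alone.

**Corollary 4.1.** Let $\Sigma_2$ satisfy Assumptions 2.1 and 2.2(i), and let $(A,E)$ be controllable on $[0,1]$ along free trajectories in $K_2$. For every $\Sigma_1$ satisfying Assumption 2.1, similarity is then equivalent to similarity by output feedback, and to (M) together with (R).

Any $\Sigma_2$ satisfying Assumption 2.1 acquires these properties after an arbitrarily small, smooth, compactly supported perturbation of $(f_2,E,g_2)$. They persist under sufficiently small perturbations of this kind.

*Proof.* No adjoint solution is unactuated on $[0,1]$, so Lemma 3.4(i) gives $W\succ0$. Theorem 2.3 then proves the equivalences.

Small compactly supported perturbations preserve Assumption 2.1 with the same $K_2$, and the other two hypotheses are open conditions. It remains to prove density. Write $n=n_2$ and $f=f_2$.

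Takens [16] proved that $(g,L_fg,\dots,L_f^{2n}g)$ is an embedding for a generic vector field $f$ and function $g$ on a compact $n$-manifold. Apply this to one component of $g_2$, regarding a large ball as part of a sphere. This gives Assumption 2.2(i).

For controllability, it suffices that the vectors $\mathrm{ad}_f^ke$, $0\le k<2n$, span $\mathbb R^n$, where $e$ is a column of $E$. Where $f\ne0$, straightening $f$ shows that these vectors are independent jet coordinates, so failure to span has codimension $n+1$. The condition $f=0$ has codimension $n$, and failure of the Kalman rank condition adds at least one. By Thom's transversality theorem, generic pairs $(f,e)$ avoid both sets. ∎

We now ask by how much the weights must grow. Fix $\eta>0$ and a cube $\mathcal Y=(-\bar y,\bar y)^{n_y}$. Let $\mathcal C$ be the class of all $\Sigma_1$, of any dimension, that satisfy Assumption 2.1 and have outputs in $\mathcal Y$.

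For a signal $r$, let $J_T(x,r,v)$ be the cost $J_T$ with $y_1=r$, $x_2(0)=x$, and $w_2=0$. Put $J_T^*(r)=\inf_vJ_T(0,r,v)$. Define three numbers in $[1,\infty]$, each as the infimum of the $\kappa\ge1$ with the stated property.

- $\kappa_{\rm full}$: for every $\Sigma_1\in\mathcal C$ and every $Q$, similarity with weights $(Q,\eta)$ implies causal similarity with weights $(\kappa Q,\eta)$. The law may use the model of $\Sigma_1$, its state, and its inputs.
- $\kappa_{\rm out}$: the same holds with a single causal map $(x_2(0),y_1)\mapsto v$ for all $\Sigma_1$ and $Q$.
- $\kappa_{\rm on}$: there are a state $\bar x$, a constant $\bar b$, and a causal map $r\mapsto v$ such that, for all $T$ and all continuous $\mathcal Y$-valued $r$,

$$J_T(\bar x,r,v)\le\kappa J_T^*(r)+\bar b.\tag{13}$$

The last number is the competitive ratio of online tracking. It involves only $\Sigma_2$.

**Theorem 4.2.** Let $\Sigma_2$ satisfy Assumption 2.1, with $B_2=0$, $f_2(0)=0$, and $g_2(0)=0$. Suppose that, for each compact set, there is a time in which any point of the set can be steered to any other with uniformly bounded energy. Then

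$$\kappa_{\rm full}=\kappa_{\rm out}=\kappa_{\rm on}.$$

*Proof.* Clearly $\kappa_{\rm full}\le\kappa_{\rm out}$. Fix $\epsilon>0$.

**Step 1: $\kappa_{\rm out}\le\kappa_{\rm on}$.** We begin with a splicing estimate. There is a time $\tau=\tau(\epsilon)$ with the following property. Given $(x,r,v)$ on $[0,T]$, with $r$ taking values in $\mathcal Y$, and given $T_0\in[0,T]$, some trajectory goes from $0$ at time $T_0$ to $0$ at time $T+\tau$ with cost at most

$$(1+\epsilon)J_T(x,r,v)+C_\epsilon(1+U_2(x)).\tag{14}$$

Here $r$ is extended by zero.

To see this, take a sublevel set $K'\ni0$ of $U_2$ outside which $V_2-c_2\ge n_y\bar y^2c_2/(\eta\epsilon)$. Let $\tau$ be the steering time for $K'$. Rest at $0$, join the given trajectory at its first visit to $K'$ in $[T_0+\tau,T]$, and return to $0$ after its last visit. If there is no such visit, rest throughout. Resting costs at most $n_y\bar y^2$ per unit time. By Assumption 2.1, the given trajectory spends time at most $\eta\epsilon(U_2(x)+c_2\|v\|^2)/(n_y\bar y^2c_2)$ outside $K'$. This proves (14).

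Now suppose that (13) holds. Steer $x_2(0)$ to $\bar x$, with locally bounded cost and duration $T_0$. Then apply the online map to $r=y_1(T_0+\cdot)$. By (14), inequality (1) implies $J_T\le(1+\epsilon)\kappa\|w\|_{Q,T}^2+b'(x_0)$ for this law, with $b'$ continuous.

**Step 2: reduction to finitely many signals.** Let $\kappa>\kappa_{\rm full}$. We will find a constant $\bar b$ and a compact set $\bar K$ with the following property. For every finite family of continuous signals $r_i:[0,T_i]\to\mathcal Y$, there are $\bar x\in\bar K$ and inputs $v_i$ such that

- $J_{T_i}(\bar x,r_i,v_i)\le(1+\epsilon)^3\kappa J^*_{T_i}(r_i)+\bar b$;
- $v_i=v_j$ on $[0,t]$ whenever $t\le\min\{T_i,T_j\}$ and $r_i=r_j$ on $[0,t]$.

The first condition confines each $v_i$ to a weakly compact ball. Since $\Sigma_2$ is affine in $v$, its trajectories depend continuously on $(\bar x,v)$ when that ball has the weak topology. Both conditions are therefore closed. By Tychonoff's theorem, they can be met for all signals at once. This gives (13) with factor $(1+\epsilon)^3\kappa$, and hence $\kappa_{\rm on}\le\kappa_{\rm full}$.

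**Step 3: a test system.** Given a finite family, extend each $r_i$ by zero and put $H=\max T_i+\tau$. We build a system that can emit these signals almost for free, but must pay the optimal tracking cost before it emits again.

The system has a phase $\phi\in\mathbb R/(H+1)\mathbb Z$. Call a passage through $[0,H]$ a *lap*. Divide $[0,H]$ into steps of small length $h$. Inside the step $[kh,(k+1)h]$, place a short smooth bump $\chi_k$ of integral one. After it, place a smooth function $\psi_k$ with values in $[0,1]$ that equals $1$ on all but a fraction $h$ of the step. Each step has a register $\vartheta_k\in\mathbb R^{n_y}$. The dynamics are

$$
\begin{aligned}
\dot\phi&=\nu(\phi)+\chi(\phi)\,d^{\rm g}/\sqrt P, &\qquad \dot\varrho&=-\mathrm{dz}(\varrho),\\
\dot\vartheta_k&=-\mathrm{dz}(\vartheta_k)+G\chi_k(\phi)\,d^k, & y_1&=\alpha(\varrho)\sum_k\psi_k(\phi)\,\mathrm{sat}(\vartheta_k),
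\end{aligned}
$$

where $d_1=\mathrm{col}(d^{\rm g},d^0,d^1,\dots)$ and $G$ is a large constant. All functions are smooth and are chosen as follows.

- The functions $\mathrm{dz}$ and $\mathrm{sat}$ act componentwise. The first is odd and nondecreasing, vanishes on $[-\bar y,\bar y]$, and is the identity for large arguments. The second takes values in $(-\bar y,\bar y)$, fixes $0$ and all values of the $r_i$, and is constant on each side of $(-\bar y,\bar y)$.
- Near $[0,H]$ we have $\nu=1$ and $\chi=0$. The function $\nu$ is negative on one interval $(\phi_-,\phi_+)\subset(H,H+1)$ and positive outside its closure. We require $4\int_{\phi_-}^{\phi_+}|\nu|\,d\phi=1$, and $\chi=1$ near $[\phi_-,\phi_+]$.
- The amplitude $\alpha\in[0,1]$ vanishes for $\varrho\le\bar y/2$ and equals $1$ for $\varrho\ge\bar y$. We regard $(\varrho,\phi)$ as polar coordinates in the plane. Within $\varrho<\bar y/2$, we cut off all terms that depend on $\phi$, so that they vanish near the origin.
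- Let $P_0(r)$ be the infimal cost of tracking $r$ on $[0,H]$ along a trajectory of $\Sigma_2$ from $0$ to $0$. Its square root is $1$-Lipschitz in $r\in\mathcal L_2$. We let $P$ be a smooth function of the vectors $\alpha\,\mathrm{sat}(\vartheta_k)$ with $P_0+1\le P\le P_0+2$, where $P_0$ is evaluated at $\alpha\sum_k\psi_k\,\mathrm{sat}(\vartheta_k)$.

This system belongs to $\mathcal C$, with $U_1=|x_1|^2$.

The amplitude is constant along trajectories, and $\mathrm{sat}(\vartheta_k)$ changes only on the support of $\chi_k$. After a complete lap, $P$ is therefore constant until the next lap, and it exceeds the optimal cost of tracking the lap just completed. While $\phi\in[\phi_-,\phi_+]$,

$$(d^{\rm g})^2=P(\dot\phi+|\nu|)^2\ge4P|\nu|\dot\phi .$$

Thus reaching the next lap costs energy at least $P$.

An anticipating driving input can steer to $0$, track each subsequent lap at cost at most its $P$, and rest between laps, when $y_1=0$. At any time, every lap but the latest has been paid for, and $P$ is bounded. If $\alpha=0$, resting suffices. Hence $J_T\le\|d_1\|^2_{[0,T]}+b(x_0)$, and $\Sigma_2$ is similar to the test system with $\mu=1$.

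**Step 4: extracting the inputs.** By the choice of $\kappa$, some causal law keeps the deficit $J_T-\kappa\|d_1\|^2_{[0,T]}$ bounded above when $u_1=u_2=0$ and $d_2=0$. Start at $\varrho=\bar y$, $\phi=\phi_+$, $\vartheta=0$, and $x_2=0$.

Call an input on a finite interval a *history* if it ends with $\phi=\phi_+$ and all registers in $\mathcal Y$. Choose a history whose deficit is within $1$ of the supremum over all histories. Extending it by zero input gives histories with no smaller deficit. The driving energy during this wait is finite, so $x_2$ enters $K_2$ by Lemma 3.1. End the wait at such a time.

For each $i$, append the following round.

1. Move from $\phi_+$ to the start of a lap with energy at most $1$, using an input that is independent of $i$. Let $\bar x$ be the state of $\Sigma_2$ at that moment.
2. During the lap, write $r_i(kh)$ into register $k$, with $d^k$ supported on the support of $\chi_k$. For large $G$ this uses total energy at most $1$. For small $h$ the output $\tilde r_i$ satisfies $\|\tilde r_i-r_i\|\le1$.
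3. Return to $\phi_+$ with energy at most $P+1$.

The first and third moves are possible by taking $\dot\phi=\sqrt{\nu^2+\epsilon'}$ near $[\phi_-,\phi_+]$, with $\epsilon'>0$ small.

The result is again a history. The cost incurred during the round is therefore at most $1+\kappa(P_0(\tilde r_i)+5)$. Applying this to the zero signal and using (4) gives

$$U_2(\bar x)\le\ell_2+c_2(1+5\kappa)/\eta,$$

which defines $\bar K$.

Let $v_i$ be the driving input during the first $T_i$ time units of the lap. The second condition of Step 2 follows from causality. For the first, (14) gives $P_0(r_i)\le(1+\epsilon)J^*_{T_i}(r_i)+C_\epsilon$. Each of the two exchanges between $r_i$ and $\tilde r_i$ costs a further factor $1+\epsilon$ and an additive constant. None of these constants depends on the family. ∎

In the worst case over $\mathcal C$, knowing the model and the state of $\Sigma_1$ is thus worth no more than measuring its output.

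## V. Applications

### A. Multistable and Oscillatory Models

Let $\Sigma_2$ be the Lur'e system

$$\dot x_2=A_2x_2+E\,\psi(y_2)+B_2w_2+Ev,\qquad y_2=C_2x_2,$$

where $A_2$ is Hurwitz, $(A_2,E,C_2)$ is minimal, and $\psi$ is smooth and bounded. No slope restriction is imposed on $\psi$.

Assumption 2.1 holds with a quadratic $U_2$. The nonlinearity is both an output injection and a feedback through $E$. It therefore preserves observability and controllability, for the system and for its differential dynamics. Hence (R) and the hypotheses of Corollary 4.1 hold.

For any $\Sigma_1$ satisfying Assumption 2.1, similarity is thus equivalent to the single gain condition (M). Whenever it holds, it can be enforced from the two outputs alone.

### B. A Similarity That No Finite Preview Can Realize

Let $\Sigma_1$ be $\dot x_1=-x_1+d_1$ with $y_1=(x_1,0)$. Let $\Sigma_2$ be the following damped variant of Kawski's system [17]:

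$$\dot\zeta=\zeta-\zeta^3+z^3+d_2,\qquad\dot z=-z^3+v,\qquad y_2=(\zeta,z).$$

Since $\zeta z^3\le\frac14\zeta^4+\frac34z^4$, Assumption 2.1 holds with $U_2=\zeta^2+z^2$. Assumption 2.2 is immediate. We have $\Omega=\{0\}$, $\Lambda=\{0\}$, and $\rho(x)\le|x|$, so (M) holds.

To check (R+), note that $z$ can follow any smooth path. First move to a state with $z=z_0\ne0$. Then take $z(t)=(1-t)z_0+\theta\sin\pi t$ on $[0,1]$. For large $|\theta|$, the term $z^3$ gives $\zeta$ the sign of $\theta$ by time $3/4$. Since $z$ keeps that sign on $[1/2,1)$, so does $\zeta(1)$. By continuity, some $\theta$ gives $\zeta(1)=z(1)=0$. The differential dynamics along this path are controllable from $v$, because the coupling $3z^2$ does not vanish identically.

At the origin, $A=\mathrm{diag}(1,0)$ and $E=(0,1)^\top$. The matrix $W=\mathrm{diag}(-1,1)$ solves (2), while the first diagonal entry of (2) forces $W_{11}<0$ for every solution.

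By Theorem 2.4, $\Sigma_2$ is similar to $\Sigma_1$. By Theorem 2.3, no law with finite preview realizes the similarity, for any weights. This confirms the possibility raised in [1].

### C. Linear Abstract Models

Let $\Sigma_2$ be $\dot x_2=A_2x_2+B_2w_2+Ev$, $y_2=C_2x_2$, with $A_2$ Hurwitz and $(A_2,E,C_2)$ minimal. Let $X,Y\succ0$ solve

$$
\begin{aligned}
A_2^\top X+XA_2-\eta^{-1}XEE^\top X+C_2^\top C_2&=0,\\
A_2Y+YA_2^\top-YC_2^\top C_2Y+\eta^{-1}EE^\top&=0,
\end{aligned}
$$

and put $\kappa^\star=1+\lambda_{\max}(XY)$.

**Theorem 5.1.** For this linear system the following hold.

(i) For each $\kappa>\kappa^\star$ there is one linear controller, fed by $y_1-y_2$, that realizes every similarity with weights $(Q,\eta)$ with the weights $(\kappa Q,\eta)$. This holds for every $\Sigma_1$.

(ii) For each $1\le\kappa<\kappa^\star$ there are $\Sigma_1\in\mathcal C$ and $Q$ such that similarity holds with weights $(Q,\eta)$, but causal similarity with weights $(\kappa Q,\eta)$ fails.

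*Proof.* Rescale $v$ so that $\eta=1$, and put $G=C_2(sI-A_2)^{-1}E$.

(i) Glover and McFarlane [15] showed that $\kappa^\star$ is the infimum, over stabilizing controllers $K$, of the squared $H_\infty$ norm of

$$\Pi=\begin{bmatrix}I\\K\end{bmatrix}(I+GK)^{-1}\begin{bmatrix}I&G\end{bmatrix}.$$

Choose $K$ with $\|\Pi\|_\infty^2\le\kappa$, and apply $v=Ke$ with $e=y_1-y_2$. Let $\bar v$ be any other driving input, with error $\bar e$. By superposition, $e+Gv=\bar e+G\bar v$, so $\mathrm{col}(e,v)=\Pi\,\mathrm{col}(\bar e,\bar v)$. Since $\Pi$ is causal, $J_T(v)\le\kappa J_T(\bar v)$ for all $T$.

(ii) First let $B_2=0$, and suppose that (13) holds with some factor $\kappa'$. Among compactly supported continuous $\mathcal Y$-valued signals, choose $r_0$ whose deficit $J_\infty-\kappa'J_\infty^*$ is within $\epsilon$ of the supremum. Let $s$ be another such signal, supported in $(0,\infty)$, and consider $r_0+s(\cdot-t)$ as $t\to\infty$.

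Until time $t$, the online law behaves as it does for $r_0$. Its state at time $t$ therefore tends to zero, and its cost increases by at least $J^*_\infty(s)-o(1)$.

An anticipating input can prepare any state $x$ at time $t$. The infimal cost of reaching $x$ from rest, against a zero reference, is $x^\top Y^{-1}x$. Letting $t\to\infty$ and then $\epsilon\to0$ gives

$$J_\infty^*(s)\le\kappa'\Big(x^\top Y^{-1}x+J^*_\infty\big(s-C_2e^{A_2\cdot}x\big)\Big).$$

By homogeneity and density, this holds for all $x$ and all $s\in\mathcal L_2$. We also have $J^*_\infty(C_2e^{A_2\cdot}\xi)=\xi^\top X\xi$.

Let $\lambda=\lambda_{\max}(XY)$, and choose $\xi$ with $YX\xi=\lambda\xi$ and $\xi^\top Y^{-1}\xi=1$. Take $s=C_2e^{A_2\cdot}\xi$ and $x=\frac{\lambda}{1+\lambda}\xi$. The inequality becomes $\lambda\le\kappa'\lambda/(1+\lambda)$. Hence $\kappa_{\rm on}\ge\kappa^\star$.

Now choose $\epsilon>0$ with $(1+\epsilon)\kappa<\kappa^\star$. By the proof of Theorem 4.2, some test system driven only by $d_1$ has two properties when the other inputs vanish. An anticipating input achieves $J_T\le\|d_1\|^2_{[0,T]}+b$. No causal law achieves $J_T\le(1+\epsilon)\kappa\|d_1\|^2_{[0,T]}+b'$.

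For general $B_2$, superposition gives the anticipating bound

$$J_T\le(1+\epsilon)\big(\|d_1\|^2_{[0,T]}+b\big)+C_\epsilon\|w_2\|^2_{[0,T]}.$$

Rescale $d_1$ so that its weight is also $C_\epsilon$, and take $\delta=\mu=C_\epsilon$. A causal law with weights $(\kappa Q,\eta)$ would contradict the second property. ∎

Since $\kappa^\star>1$, the passage to feedback can force larger weights as soon as the reference system is nonlinear, even for a stable linear abstract model. For $\dot x_2=-x_2+v$ and $y_2=x_2$, the exact factor is $1+(\sqrt{1+\eta}-\sqrt\eta)^2$, which tends to $2$ as $\eta\to0$.

## VI. Conclusion and Future Works

For smooth, input-affine, ultimately bounded systems with a minimal driven system, a similarity can be realized by feedback exactly when the LMI (2) has a positive definite solution. Sampled output feedback then suffices, and otherwise no finite preview does. Under the hypotheses of Theorem 4.2, the worst-case cost of causality is the competitive ratio of online tracking. For stable minimal linear models it equals $1+\lambda_{\max}(XY)$.

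Several questions remain open. We have not treated systems with finite escape times, and we do not know when the feedback can be made memoryless and continuous. There is a gap between (R) and (R+) in Theorem 2.4. Finally, the exact factor is unknown for nonlinear driven systems that have their own inputs and disturbances.
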